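\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\I}{\mathrm I}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{Efficient Label Shift Adaptation for Arbitrary Label Sequences\\ through Block Moment Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

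\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of importance weights under label shift.
The ELSA estimator of Tian, Zhang and Zhao is $\sqrt n$-consistent and asymptotically normal when the labels are independent and identically distributed (i.i.d.), and the semiparametric efficiency bound for that setting is now known to be attainable.
We show that the i.i.d.\ assumption can be dropped, and that it is the worst case for estimating the weights of the data at hand.
Our estimator matches moments of blocks of consecutive target points.
It is $\sqrt n$-consistent and asymptotically normal uniformly over \emph{all} label sequences, and it needs neither smoothness nor a consistent classifier.
Its limiting covariance is at most a matrix $\Sigma(\nu)$, where $\nu$ records the frequencies of label patterns, and we prove a matching local minimax lower bound.
For i.i.d.\ labels we recover the known efficiency bound.
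Outside explicit degenerate cases, the total variance is strictly smaller for every other stationary label process, and the ratio can be arbitrarily large.
\end{abstract}

\section{Introduction}

\subsection{Background}

Under label shift, the source and target domains share the distribution of the features given the label, while the class proportions differ.
A classifier is adapted by multiplying its class probabilities by the ratios of target to source proportions.
These importance weights must be estimated without target labels.

The efficiency theory for this problem treats the target labels as i.i.d.
Deployed classifiers often meet other data.
Infections reach a clinic in waves, and a camera sees the same species for days.
Two questions follow.
Can the weights be estimated, with valid standard errors, when nothing is assumed about the labels?
Can the order of the data be used to improve on the i.i.d.\ bound, without a model for that order?
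We answer both positively and determine the best possible improvement.

\subsection{Problem Settings and Preparations}

Labels take values in $[k]=\{1,\dots,k\}$, where $k\ge2$ is fixed.
Features take values in a space $\cX$ with a countably generated $\sigma$-field.
They may be raw inputs or the outputs of a fixed black-box classifier.
We observe $n$ labeled source points, $n_j$ of which have label $j$, and target features $X_1,\dots,X_m$ with hidden labels $y=(y_1,\dots,y_m)$.
Unless stated otherwise, all labels are deterministic and may change with $n$.
Random labels are covered by conditioning.
We assume the following throughout.
\begin{enumerate}
\item[(A1)] Given the labels, the features are independent, and a feature with label $j$ has law $F_j$.
\item[(A2)] The unknown laws $F_1,\dots,F_k$ are linearly independent.
\item[(A3)] $n/(n+m)\to\pi\in(0,1)$ and $n_j/n\to p_j>0$.
\end{enumerate}
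Assumption (A1) is label shift, and (A2) is necessary for identification even with i.i.d.\ labels.

Let $e_1,\dots,e_k$ be the unit vectors of $\R^k$.
The target proportions and importance weights of the data at hand are
\[
\bar q=\frac1m\sum_{i=1}^m e_{y_i},\qquad \bar\omega_j=\frac{\bar q_j}{n_j/n}.
\]
The denominators are observed, so we state most results for $\bar q$.
Corollary~\ref{cor} treats the population weights.

For $\ell\le m$, let $\nu^y_\ell$ be the empirical law of the $m-\ell+1$ words $(y_i,\dots,y_{i+\ell-1})$.
For the law $\nu$ of a stationary $[k]$-valued process, with $\ell$-dimensional marginals $\nu_\ell$, put
\[
\dist(y,\nu)=\sum_{\ell=1}^m2^{-\ell}\|\nu_\ell^y-\nu_\ell\|_1 .
\]
We say that the labels have \emph{type} $\nu$ if $\dist(y,\nu)\to0$.
By a diagonal argument, every sequence of label vectors has a type along a subsequence.
Almost every path of a stationary ergodic process has the law of that process as its type.
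We write $Fg=\int g\,dF$, and $|\cdot|$ is the Euclidean norm.

\subsection{Related Work and Existing Methods}

The first line of work concerns i.i.d.\ labels.
Common estimators invert a confusion matrix \citep{lipton} or maximize a likelihood \citep{saerens,garg}.
\citet{tian} describe the influence functions by a moment equation for a map $h(x)$ and propose the ELSA map.
Their Theorem~3.2 gives $\sqrt n$-consistency and asymptotic normality when a Jacobian is nonsingular, and they ask for the optimal map.
\citet{chow} and \citet{lee} construct efficient estimators.
For discrete labels, the latter use class probabilities estimated faster than $n^{-1/4}$; see Remark~6 of \citet{liu}, who develop a sieve alternative.
\citet{li} give finite-sample confidence regions.
Much earlier, \citet{hall} approached the information bound for mixture proportions by grouping the features into cells, and we use the same device.
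These methods ignore the order of the target points.

The second line of work allows other label sequences.
With known $F_j$, unbiased estimation of $\bar q$ for an arbitrary sequence is a basic step in compound decision theory \citep{robbins,vanryzin}.
Pattern frequencies enter in the extended compound problem \citep{gilliland} and in universal denoising \citep{weissman,dembo}.
We borrow from the latter the idea of inverting a tensor power of the channel on slowly growing windows.
Those papers aim at the average loss of decisions about individual labels.
Online label shift methods \citep{wu,baby} likewise bound a prediction regret.
\citet{zhang} develops information bounds for sums of latent variables in i.i.d.\ models.
\citet{moss} estimate the transition matrix of a nonparametric hidden Markov model efficiently, assuming that the labels are Markov.
We are not aware of an earlier efficiency theory for class proportions in which the dependence among labels is unrestricted.

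\subsection{Contributions and Outlines}

\begin{enumerate}
\item We extend moment matching from single points to blocks, which leads to a variance bound $\Sigma(\nu)$ for each type $\nu$ (Theorem~\ref{th:bound}).
\item We construct one estimator that is $\sqrt n$-consistent and asymptotically normal for every label sequence, comes with standard errors, and achieves $\Sigma(\nu)$ for all $\nu$ simultaneously (Theorem~\ref{th:main}).
\item We show that $\Sigma(\nu)$ is the exact local minimax risk. At Markov chains with positive transition probabilities, this holds already over contiguous alternatives (Theorem~\ref{th:lower}).
\item We bound the gain over the i.i.d.\ bound from below by a mutual information, and we compute $\Sigma(\nu)$ for every type of zero entropy (Theorems~\ref{th:gain} and~\ref{th:floor}).
\end{enumerate}
Section~\ref{sec:frame} sets up the framework and Section~\ref{sec:est} presents the estimator.
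Section~\ref{sec:comp} compares variances, and Section~\ref{sec:disc} discusses limitations.
All proofs are in the appendix.

\section{Block Moment-Matching Framework}\label{sec:frame}

We first define the maps to be matched and the variance attached to each of them.
We then minimize this variance.

\subsection{Unbiased Block Maps}

For a word $w\in[k]^r$ and $a\in\R^k$, let
\[
F_w=F_{w_1}\otimes\dots\otimes F_{w_r},\qquad s(w)=\sum_{i=1}^re_{w_i},\qquad s_a(w)=a^\top s(w).
\]

\begin{definition}[Block moment matching]
The set $\cU_r(a)$ of \emph{unbiased maps} consists of the functions $g:\cX^r\to\R$ that are square integrable under each $F_w$ and satisfy
\begin{equation}\label{eq:unb}
F_wg=s_a(w)\qquad\text{for every }w\in[k]^r .
\end{equation}
\end{definition}

If the target sample is cut into blocks of length $r$, the average of $g/r$ over the blocks estimates $a^\top\bar q$ whatever the labels are.
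In practice \eqref{eq:unb} is imposed with the source empirical laws in place of the $F_j$, which adds a second error.

To describe both errors, let $\lambda$ be a law on $[k]^r$, let $Y\sim\lambda$, and let $X\sim F_Y$ given $Y$.
The sensitivity of $Eg(X)$ to $F_j$ is
\[
\partial_jg(x)=\sum_w\lambda(w)\sum_{i:\,w_i=j}\bigl\{F_w(g\mid X_i=x)-F_wg\bigr\},
\]
where $F_w(g\mid X_i=x)$ integrates out all coordinates except the $i$th.
With $\alpha_0=\pi/(1-\pi)$ and $\alpha_j=1/p_j$, define
\begin{equation}\label{eq:Q}
Q_r(g;\lambda)=\frac{\alpha_0}{r}\,E\Var\{g(X)\mid Y\}+\sum_{j=1}^k\frac{\alpha_j}{r^2}\,F_j\{(\partial_jg)^2\}.
\end{equation}
The two terms are the contributions of the target and source samples to $n$ times the variance; see \eqref{eq:L} below.

\subsection{The Variance Bound}

For a stationary law $\nu$, write $q=\nu_1$ and $c_j=\alpha_0q_j+\alpha_jq_j^2$.
Then $Q_1(h;q)=\sum_jc_j\Var_{F_j}(h)$.

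\begin{theorem}\label{th:bound}
There are positive semidefinite matrices $\Sigma_r(\nu)$, $r\ge1$, and $\Sigma(\nu)$ such that
\[
a^\top\Sigma_r(\nu)a=\inf_{g\in\cU_r(a)}Q_r(g;\nu_r),\qquad
\Sigma_r(\nu)\succeq\Sigma(\nu),\qquad \lim_{r\to\infty}\Sigma_r(\nu)=\Sigma(\nu).
\]
The matrix $\Sigma_1$ depends on $\nu$ only through $q$, and $\Sigma(\nu)=\Sigma_1$ if $\nu$ is i.i.d.
If all $q_j>0$, put $\mu=\sum_jc_jF_j$, $f=(dF_j/d\mu)_{j\le k}$ and $H=\mu(ff^\top)$.
Then the infimum for $r=1$ is attained at $a^\top h^*$, where
\[
h^*=H^{-1}f,\qquad\text{and}\qquad \Sigma_1=H^{-1}-\diag(c).
\]
\end{theorem}

\begin{remark}\label{rem:elsa}
The case $r=1$ is the framework of \citet{tian}.
With $\omega_j=q_j/p_j$ we have $c_j=\pi p_j\{\omega_j^2/\pi+\omega_j/(1-\pi)\}$.
So $f_j(x)$ is a constant multiple of
\[
\frac{p_s(j\mid x)}{E_s(\omega_Y^2\mid x)/\pi+E_s(\omega_Y\mid x)/(1-\pi)},
\]
where the subscript $s$ refers to the source population.
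Hence the coordinates of $h^*$ span the same space as the constants and the ELSA map computed from the \emph{true} class probabilities.
Thus $\Sigma_1$ is the covariance of an ideal ELSA, and no map of single points does better.
\end{remark}

\section{Efficient Adaptation for Arbitrary Label Sequences}\label{sec:est}

The best block map depends on the class laws and on the frequencies of hidden label patterns.
Both can be estimated accurately enough that neither needs to be modeled.

\subsection{The Estimation Method}

Choose finite partitions $\cA_n$ of $\cX$, each refining or equal to the previous one, that together generate the $\sigma$-field.
Let $J=J_n\ge2$ be the number of cells.
Choose the partitions and a block length $r=r_n$ so that
\begin{equation}\label{eq:tune}
r\to\infty,\qquad r\log J=o(\log n).
\end{equation}
Replace each feature by its cell.
Cut the target sample into $B=\lfloor m/r\rfloor$ consecutive blocks, and let $\widehat P\in\R^{J^r}$ be their empirical law.

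\begin{enumerate}
\item Let $\widehat F$ be the $k\times J$ matrix whose $j$th row is the empirical law of source class $j$.
Let $\widehat A=\widehat F^{\otimes r}$, and let $S$ be the $k^r\times k$ matrix with rows $s(w)^\top$.
\item Let $\widehat\lambda$ be the Euclidean projection of $(\widehat A\widehat A^\top)^{-1}\widehat A\widehat P$ onto the laws on $[k]^r$.
\item Let $\widehat M$ be the matrix of the quadratic form $Q_r(\cdot\,;\widehat\lambda)$ on $\R^{J^r}$, computed with $\widehat F$, $n/(Br)$ and $n/n_j$ in place of $F$, $\alpha_0$ and $\alpha_j$.
Put $\widehat W=(\widehat M+r^{-3}J^{-r}I)^{-1}$ and
\begin{equation}\label{eq:G}
\widehat G=\widehat W\widehat A^\top(\widehat A\widehat W\widehat A^\top)^{-1}S .
\end{equation}
\item Return
\[
\widehat q=\widehat G^\top\widehat P/r,\qquad \widehat\omega_j=\frac{\widehat q_j}{n_j/n},\qquad \widehat V=\widehat G^\top\widehat M\widehat G .
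\]
\end{enumerate}
We truncate the coordinates of $\widehat q$ to $[-1,2]$.
If $\widehat F$ has rank less than $k$, we return uniform proportions and $\widehat V=I$.

\begin{remark}
The vector $\widehat Ga$ minimizes $g^\top\widehat Mg+r^{-3}J^{-r}|g|^2$ subject to $\widehat Ag=Sa$, which is the empirical form of \eqref{eq:unb}.
All linear systems have size $n^{o(1)}$.
Once the cells are known, the method takes $n^{1+o(1)}$ arithmetic operations.
\end{remark}

\subsection{Theoretical Results}

The following is our main theorem.
It lets the class laws vary with $n$, so that it can be compared with a local minimax bound.

\begin{theorem}\label{th:main}
Let the class laws be $F_1,\dots,F_k$, or any sequences converging to them in total variation.
There are uniformly bounded matrices $V_n=V_n(y)$ with the following properties.
\begin{enumerate}
\item \textup{($\sqrt n$-consistency)} Uniformly over $y\in[k]^m$,
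\[
nE\{(\widehat q-\bar q)(\widehat q-\bar q)^\top\}=V_n+O(n^{-1/2+o(1)}).
\]
\item \textup{(asymptotic normality)} Along any sequence with $V_n\to V$, we have $\sqrt n(\widehat q-\bar q)\xrightarrow{d}\mathcal N(0,V)$.
For fixed $a\in\R^k$ and $v_0>0$, uniformly over the $y$ with $a^\top V_na\ge v_0$,
\[
\sup_{t\in\R}\left|\Pr\left\{\frac{\sqrt n\,a^\top(\widehat q-\bar q)}{(a^\top\widehat Va)^{1/2}}\le t\right\}-\Phi(t)\right|\le n^{-1/2+o(1)}.
\]
\item \textup{(adaptation)} If the labels have type $\nu$, then $\limsup_na^\top V_na\le a^\top\Sigma(\nu)a$ for every $a$.
\end{enumerate}
\end{theorem}

To state the converse, fix $a$.
Let $\mathcal R(\widetilde q;y,F')$ be $nE\{a^\top(\widetilde q-\bar q)\}^2$ under labels $y$ and class laws $F'$.
Put $\mathcal F_n(K)=\{F':\max_j\chi^2(F_j'\|F_j)\le K/n\}$.

\begin{theorem}\label{th:lower}
The infima below are over all estimators.
\begin{enumerate}
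\item For every stationary $\nu$ and every $\delta>0$,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde q}\ \sup_{\dist(y,\nu)\le\delta}\ \sup_{F'\in\mathcal F_n(K)}\mathcal R(\widetilde q;y,F')\ \ge\ a^\top\Sigma(\nu)a .
\]
\item If $\nu$ is a stationary Markov chain with positive transition probabilities, then, with $\Lambda$ ranging over laws on $[k]^m$,
\[
\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\widetilde q}\ \sup_{\chi^2(\Lambda\|\nu_m)\le K}\ \sup_{F'\in\mathcal F_n(K)}E_{y\sim\Lambda}\,\mathcal R(\widetilde q;y,F')\ \ge\ a^\top\Sigma(\nu)a .
\]
\end{enumerate}
The estimator $\widehat q$ attains the first bound as $\delta\to0$, and it attains the second bound.
\end{theorem}

We now return to random labels and the population weights $\omega_j=q_j/p_j$.

\begin{corollary}\label{cor}
Let the source labels be i.i.d.\ with law $p$.
Independently, let the target labels have law $\nu$, which is either i.i.d.\ or a stationary Markov chain with positive transition probabilities.
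Put $D=\diag(p)$ and $\Gamma=\lim_m m\Cov(\bar q)$.
Then
\[
\sqrt n(\widehat\omega-\omega)\xrightarrow{d}
\mathcal N\Bigl(0,\ D^{-1}\bigl\{\Sigma(\nu)+\alpha_0\Gamma+\diag(\omega)(D-pp^\top)\diag(\omega)\bigr\}D^{-1}\Bigr).
\]
\end{corollary}

\begin{remark}
The last two terms in braces come from the sampling of the labels.
They are the same for moment matching with a map of single points, where the first term is at least $\Sigma_1$.
For i.i.d.\ labels, the corollary therefore gives the asymptotic normality in Theorem~3.2 of \citet{tian} with the smallest covariance in their framework.
It does so under (A2) alone, with no estimate of the class probabilities.
\end{remark}

\section{Variance Comparisons}\label{sec:comp}

We compare $\Sigma(\nu)$ with the i.i.d.\ bound $\Sigma_1$ at the same class proportions $q$, and ask two questions:
\begin{enumerate}
\item When is there a gain?
\item How large can it be?
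\end{enumerate}
Here $(Y_i,X_i)_{i\in\mathbb Z}$ is the stationary process with labels drawn from $\nu$ and features as in (A1).

\subsection{\emph{Any} Dependence among the Labels Helps}

Call the class laws \emph{decomposable} if there is a set $E$ with $0<\sum_jF_j(E)<k$ such that each restriction $F_j(\cdot\cap E)$ is a linear combination of $F_1,\dots,F_k$.
This is a degenerate situation.
For $k=2$ it forces the likelihood ratio to take only two values.
It cannot occur for positive analytic densities on $\R^d$, such as Gaussian ones.

\begin{theorem}\label{th:gain}
Suppose that all $q_j>0$ and that the class laws are not decomposable.
There is a constant $\kappa>0$, depending only on $F$, $q$ and $\alpha$, such that every stationary $\nu$ with marginal $q$ satisfies
\[
\tr\{\Sigma_1-\Sigma(\nu)\}\ \ge\ \kappa\, I(Y_0;X_{-1},X_{-2},\dots),
\]
where $I$ denotes mutual information.
Moreover, $\Sigma(\nu)=\Sigma_1$ if and only if $\nu$ is i.i.d.
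\end{theorem}

\subsection{Predictable Labels Give the \emph{Largest} Gain}

Define $\Sigma_0$ by exchanging the sum and the infimum in the definition of $\Sigma_1$:
\[
a^\top\Sigma_0a=\sum_{j=1}^kc_j\inf_{h\in\cU_1(a)}\Var_{F_j}(h).
\]
Let $\Ent(\nu)$ be the entropy rate of $\nu$.

\begin{theorem}\label{th:floor}
Every stationary $\nu$ with marginal $q$ satisfies $\Sigma_0\preceq\Sigma(\nu)\preceq\Sigma_1$.
For each $\epsilon>0$ there is a constant $C_\epsilon$, depending also on $F$, $q$ and $\alpha$, such that
\[
\tr\{\Sigma(\nu)-\Sigma_0\}\le\epsilon+C_\epsilon\Ent(\nu).
\]
In particular, $\Sigma(\nu)=\Sigma_0$ when $\Ent(\nu)=0$.
\end{theorem}

Periodic labels have a type of zero entropy.
The same holds for any type of labels that change value $o(m)$ times, wherever the changes occur.
For $k=2$, the variational formula for the $\chi^2$-divergence gives
\[
(\Sigma_0)_{11}=\frac{c_1}{\chi^2(F_2\|F_1)}+\frac{c_2}{\chi^2(F_1\|F_2)} .
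\]
If both divergences are infinite, the error of $\widehat q$ at such types is $o_p(n^{-1/2})$, even though the classes may overlap.

For a concrete case, take $F_{1},F_2=\mathcal N(\pm\Delta/2,1)$ and $p=q=(1/2,1/2)$, so that $c_1=c_2$.
Put $t(x)=\tanh(\Delta x/2)$ and $\tau=F_1(t^2)=F_1t$.
Then $h_1^*=1/2+t/(2\tau)$, and
\[
(\Sigma_1)_{11}=2c_1\,\frac{1-\tau}{4\tau},\qquad (\Sigma_0)_{11}=\frac{2c_1}{e^{\Delta^2}-1}.
\]
Since $1-\tau\ge F_1(1-|t|)=2\Phi(-\Delta/2)$, the ratio is at least $\Phi(-\Delta/2)(e^{\Delta^2}-1)/2$.
This is unbounded in $\Delta$.
At $\Delta=3$, where the Bayes error is about $6.7\%$, it exceeds $270$.

\section{Discussion}\label{sec:disc}

The optimal map for moment matching is in general a function of a block of observations.
It reduces to the ideal ELSA map for i.i.d.\ labels, and it can be learned without any assumption on the labels.
In the i.i.d.\ case the known variance is already optimal, so the gain in variance concerns the other types.

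Several limitations remain.
Assumption (A1) excludes correlated feature noise, and also labels chosen in response to earlier features.
The number of classes is fixed.
We give no rate at which $V_n$ approaches $\Sigma(\nu)$ and report no experiments.
Under \eqref{eq:tune} this approach may be slow, so the comparisons in Section~\ref{sec:comp} are asymptotic.
Finally, we do not know how far the second part of Theorem~\ref{th:lower} extends beyond Markov chains.

\appendix
\section*{Appendix}

\section{Background}

Let $\bar F=\sum_jF_j$.
If $v\in L^2(F_j)$ and $F_jv=0$, Fubini's theorem gives
\begin{equation}\label{eq:adj}
F_j(v\,\partial_jg)=E\Bigl[\{g(X)-F_Yg\}\sum_{i=1}^r\I(Y_i=j)v(X_i)\Bigr].
\end{equation}
The terms of the sum are orthogonal, so its second moment is at most $rF_j(v^2)$.
Taking $v=\partial_jg$, which has mean zero, yields
\begin{equation}\label{eq:dbound}
F_j\{(\partial_jg)^2\}\le r\,E\Var(g\mid Y).
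\end{equation}
In particular, $Q_r(\cdot\,;\lambda)$ is continuous on $L^2(\bar F^{\otimes r})$.

Call a function on $\cX^\ell$ \emph{simple} if, for some $n$, it depends only on the $\cA_n$-cells of its arguments.

\begin{lemma}\label{lem:dual}
There is a simple $d:\cX\to\R^k$ with $F_jd=e_j$ for all $j$.
Simple maps are dense in $\cU_\ell(a)$ for the norm of $L^2(\bar F^{\otimes\ell})$.
If $F'\to F$ in total variation, each simple $g\in\cU_\ell(a)$ is the uniform limit of maps that are unbiased for $F'$ and simple for one fixed partition.
\end{lemma}

\begin{proof}
The subspaces $\{b\in\R^k:\sum_jb_jF_j\text{ vanishes on }\cA_n\}$ decrease.
A signed measure that vanishes on a generating algebra is zero, so by (A2) their intersection is $\{0\}$.
One of them is therefore $\{0\}$.
A right inverse of the corresponding matrix of cell probabilities gives $d$.

Put $d_w(x)=\prod_id_{w_i}(x_i)$, so that $F_{w'}d_w=\I(w=w')$.
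The correction
\[
g\ \longmapsto\ g-\sum_w\{F_wg-s_a(w)\}\,d_w
\]
is continuous, takes values in $\cU_\ell(a)$, fixes that set, and preserves simplicity.
Simple functions are dense in $L^2$, which proves the second claim.

For the third, the matrix with columns $F'_jd$ tends to the identity.
Multiplying $d$ by its inverse gives $d'\to d$ with $F_j'd'=e_j$.
Apply the correction with $F'$ and $d'$.
\end{proof}

For a law $\lambda$ on $[k]^r$, let $\lambda^{(\ell)}$ be the average of its marginals on the $r-\ell+1$ windows of length $\ell$.

\begin{lemma}\label{lem:long}
Let $g\in\cU_\ell(a)$ be bounded.
For $r\ge\ell$ there is $g_r\in\cU_r(a)$, a linear combination of translates of $g$ and $a^\top d$, such that $|g_r|\le Cr$ pointwise and
\[
Q_r(g_r;\lambda)\le Q_\ell(g;\lambda^{(\ell)})+C/r\qquad\text{for every }\lambda .
\]
The constant depends only on $k$, $\ell$, $a$ and upper bounds for $|g|$, $|d|$ and $\alpha$.
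\end{lemma}

\begin{proof}
For each residue modulo $\ell$, sum $g$ over the windows whose starting point has that residue.
Add $a^\top d(x_i)$ at each of the at most $2\ell$ uncovered positions.
This gives $\ell$ elements of $\cU_r(a)$, each a sum of terms that are independent given $Y$.
Let $g_r$ be their average.
Each window is used exactly once.
By convexity of the variance and linearity of $\partial_j$,
\[
E_\lambda\Var(g_r\mid Y)\le\frac{r-\ell+1}{\ell}E_{\lambda^{(\ell)}}\Var(g\mid Y)+C,
\qquad
\Bigl|\partial_jg_r-\frac{r-\ell+1}{\ell}\,\partial_jg\Bigr|\le C,
\]
where $\partial_jg$ is computed under $\lambda^{(\ell)}$.
Substitute these bounds in \eqref{eq:Q}.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:bound}}

We have $\cU_r(a)=a^\top\sum_id(x_i)+\cU_r(0)$.
So the infimum is the squared distance, in the semi-inner product defined by $Q_r$, from a linear function of $a$ to a fixed subspace.
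It is therefore a nonnegative quadratic form in $a$.

Stationarity gives $(\nu_r)^{(\ell)}=\nu_\ell$.
By Lemmas~\ref{lem:dual} and~\ref{lem:long}, $\limsup_ra^\top\Sigma_ra\le a^\top\Sigma_\ell a$ for every $\ell$.
Thus $a^\top\Sigma_ra$ converges to its infimum over $r$, and polarization gives the limit matrix $\Sigma(\nu)$.

Let $\nu$ be i.i.d.\ and $g\in\cU_r(a)$.
Define $h_i(x)$ by fixing $x_i=x$ in $g$, integrating the other coordinates against $\sum_jq_jF_j$, and subtracting $(r-1)a^\top q$.
Then $h_i\in\cU_1(a)$, and
\[
E\{g(X)-s_a(Y)\mid X_i,Y_i\}=h_i(X_i)-a_{Y_i},\qquad \partial_jg=q_j\sum_i(h_i-a_j).
\]
The pairs $(X_i,Y_i)$ are independent, so $E\Var(g\mid Y)\ge\sum_iE\{h_i(X_i)-a_{Y_i}\}^2$.
By convexity, $Q_r(g;\nu_r)\ge Q_1(r^{-1}\sum_ih_i;q)$.
Hence $\Sigma_r\succeq\Sigma_1$ for all $r$, and $\Sigma(\nu)=\Sigma_1$.

Finally, let all $q_j>0$.
The vector $f$ is bounded because $c^\top f=1$, and $H$ is invertible by (A2).
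The condition $h\in\cU_1(a)$ reads $\mu(hf)=a$, and under it $Q_1(h;q)=\mu(h^2)-\sum_jc_ja_j^2$.
The solution of least norm is $a^\top H^{-1}f$, with squared norm $a^\top H^{-1}a$.
\qed

\subsection{Proof of Theorem~\ref{th:main}}

All bounds in this proof are uniform in $y$ and hold for large $n$.
Write $O^*(t)$ for a quantity of norm at most $n^{o(1)}t$.
By \eqref{eq:tune}, $(CJ)^{Cr}=O^*(1)$ for every fixed $C$.

Let $\mathsf F$ be the true $k\times J$ matrix of cell probabilities and let $A=\mathsf F^{\otimes r}$.
Let $\lambda$ be the empirical law of the $B$ label blocks $y^1,\dots,y^B$, so that $E\widehat P=A^\top\lambda$.
Define $M$, $W$ and $G$ as in step~3, with $(\mathsf F,\lambda)$ in place of $(\widehat F,\widehat\lambda)$.
Set $V_n=G^\top MG$.

\emph{Stability of the map.}
Lemma~\ref{lem:dual} gives a right inverse of $\mathsf F$ with bounded entries.
So the smallest singular value of $\mathsf F$ is at least $1/(C\sqrt J)$, and that of $A$ is at least $(C\sqrt J)^{-r}$.
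By Hoeffding's inequality and a union bound, there is an event $\mathcal E$ of probability at least $1-n^{-10}$ on which
\[
\widehat F-\mathsf F=O^*(n^{-1/2}),\qquad \widehat P-A^\top\lambda=O^*(n^{-1/2}).
\]
On $\mathcal E$ we have $\widehat A-A=O^*(n^{-1/2})$ and $(\widehat A\widehat A^\top)^{-1}=O^*(1)$.
Projection onto a convex set is a contraction, so $\widehat\lambda-\lambda=O^*(n^{-1/2})$.

The entries of $M$ are polynomials of degree $O(r)$ in the entries of $(\mathsf F,\lambda)$, and their absolute coefficients sum to $O^*(1)$.
Hence $M=O^*(1)$ and $\widehat M-M=O^*(n^{-1/2})$.
Since $M$ is positive semidefinite, in operator norm
\[
\|W\|\le r^3J^r,\qquad \|(AWA^\top)^{-1}\|\le(\|M\|+1)(C\sqrt J)^{2r}.
\]
The same bounds hold on $\mathcal E$ for the estimated matrices, with a larger $C$.
Using the identity $T_1^{-1}-T_2^{-1}=T_1^{-1}(T_2-T_1)T_2^{-1}$ for the two inverses in \eqref{eq:G}, we obtain on $\mathcal E$
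\begin{equation}\label{eq:stab}
G=O^*(1),\qquad \widehat G-G=O^*(n^{-1/2}),\qquad \widehat V-V_n=O^*(n^{-1/2}).
\end{equation}

\emph{Linear expansion.}
We have $\bar q=S^\top\lambda/r+O(r/m)$ and $\widehat A\widehat G=S$.
So on $\mathcal E$, before truncation,
\begin{align*}
\widehat q-\bar q&=r^{-1}\widehat G^\top(\widehat P-\widehat A^\top\lambda)+O^*(n^{-1})\\
&=r^{-1}G^\top(\widehat P-A^\top\lambda)-r^{-1}G^\top(\widehat A-A)^\top\lambda+O^*(n^{-1}).
\end{align*}
This is $O^*(n^{-1/2})$, so the truncation is inactive.
View $G$ as an $\R^k$-valued function on $\cX^r$.
Expanding the tensor power to first order gives
\[
G^\top(\widehat A-A)^\top\lambda=\sum_j(\widehat F_j-\mathsf F_j)\partial_jG+O^*(n^{-1}).
\]
Since $AG=S$, we get $\widehat q-\bar q=L_n+O^*(n^{-1})$ on $\mathcal E$, where
\begin{equation}\label{eq:L}
L_n=\frac1{Br}\sum_{b=1}^B\{G(X^b)-s(y^b)\}-\sum_{j=1}^k\frac1{rn_j}\sum_{i=1}^{n_j}\partial_jG(X_{j,i}).
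\end{equation}
Here $X^b$ is the $b$th target block and the $X_{j,i}$ are the source features of class $j$.

The summands in \eqref{eq:L} are independent, centered and $O^*(n^{-1})$.
By \eqref{eq:Q}, $n\Cov(L_n)=V_n$.
Outside $\mathcal E$, both $\widehat q$ and $L_n$ are $O^*(1)$.
Therefore $E|\widehat q-\bar q-L_n|^2=O^*(n^{-2})$, which proves part~1.

Lindeberg's theorem gives the first claim of part~2.
If $a^\top V_na\ge v_0$, the Berry--Esseen theorem puts $\sqrt n\,a^\top L_n/(a^\top V_na)^{1/2}$ within Kolmogorov distance $O^*(n^{-1/2})$ of $\mathcal N(0,1)$.
On $\mathcal E$ this variable is $O^*(1)$, so by \eqref{eq:stab} it differs from the studentized statistic by $O^*(n^{-1/2})$.
This proves the second claim.

\emph{Size of $V_n$.}
Fix $\ell$ and a simple $g\in\cU_\ell(a)$.
By Lemma~\ref{lem:dual}, change $g$ and $d$ by $o(1)$ so that they are unbiased for the current class laws.
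Then form $g_r$ as in Lemma~\ref{lem:long}.
For large $n$ it is a function of the $\cA_n$-cells, and $Ag_r=Sa$.
As a vector in $\R^{J^r}$ it satisfies $r^{-3}J^{-r}|g_r|^2\le C/r$.
The minimizing property of $Ga$ now gives
\[
a^\top V_na\le g_r^\top Mg_r+C/r\le Q_\ell(g;\lambda^{(\ell)})+o(1).
\]
The last step uses that, for a fixed length and partition, $Q_\ell$ is a polynomial in the map, the cell probabilities, the label law and $\alpha$.

Taking $\ell=1$ shows that $V_n$ is uniformly bounded.
Only a fraction $O(\ell/r+r/m)$ of the windows of $y$ fail to lie inside a block.
So if the labels have type $\nu$, then $\lambda^{(\ell)}\to\nu_\ell$ and $\limsup_na^\top V_na\le Q_\ell(g;\nu_\ell)$.
Take the infimum over simple $g$ and over $\ell$ to obtain part~3.
\qed

\subsection{Proof of Theorem~\ref{th:lower}}

We first treat conditionally independent blocks of a fixed length $r$.
Suppose that each of $B$ blocks carries an observed mark $U_b$ from a finite set.
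Suppose also that each pair $(U_b,Y^b)$ has the same law $\lambda$, of full support, and that given all marks the $Y^b$ are independent with laws $\lambda(\cdot\mid U_b)$.
The marks themselves may be dependent.

We allow maps $g(u,x)$ with $g(u,\cdot)\in\cU_r(a)$ for every $u$.
Define $\partial_jg$ and $Q_r(g;\lambda)$ as before, now summing over $(u,w)$ and conditioning on $(U,Y)$.
Formulas \eqref{eq:adj} and \eqref{eq:dbound} remain valid.
Let $Q^*$ be the infimum of $Q_r$ over these maps, and let $T=\sum_bs_a(Y^b)$.

The next lemma adapts the proof of the van Trees inequality \citep{gill} to the unobserved sum $T$.

\begin{lemma}\label{lem:vt}
Suppose $n/(Br)\to\alpha_0$, and let $\epsilon>0$.
There are $K_0<\infty$ and bounded functions $\psi,v_1,\dots,v_k$, with $E\{\psi(U,Y)\mid U\}=0$ and $F_jv_j=0$, for which the following holds.
In the model
\[
\lambda_t(w\mid u)=\{1+t\psi(u,w)\}\lambda(w\mid u),\qquad dF_{j,t}=(1-tv_j)\,dF_j,
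\]
with the joint law of the marks unchanged,
\[
\liminf_n\ \inf_{\widetilde T}\ \sup_{|t|\le K_0/\sqrt n}\ \frac{n}{(Br)^2}E_t(\widetilde T-T)^2\ge Q^*-\epsilon .
\]
\end{lemma}

\begin{proof}
We may assume $Q^*>0$. Write $s_a$ for $s_a(Y)$.

\emph{A least favorable direction.}
Because $\lambda$ has full support, the admissible maps form a closed affine subspace of $L^2(U,X)$.
On it $Q_r$ is convex and continuous, and it is at least $(\alpha_0/r)(Eg^2-Es_a^2)$.
So a minimizer $g$ exists. Put
\[
v_j=\frac{\alpha_j}{\alpha_0r}\,\partial_jg,\qquad \xi=\sum_{i=1}^rv_{Y_i}(X_i).
\]
By \eqref{eq:adj}, the first-order condition is $E\{(g+\xi)g'\}=0$ for every $g'\in L^2(U,X)$ with $E(g'\mid U,Y)=0$.
These $g'$ form the orthogonal complement of the finite-dimensional space of functions $E\{\phi(U,Y)\mid U,X\}$.
Hence $g+E(\xi\mid U,X)=E(\phi\mid U,X)$ for some $\phi$.
With $\psi=\phi-s_a$, this reads
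\begin{equation}\label{eq:EL}
E(\psi-\xi+s_a\mid U,X)=g .
\end{equation}
Conditioning on $U$ shows that $E(\psi\mid U)=0$.
We also record that
\begin{equation}\label{eq:val}
E(g-s_a)^2+\sum_jF_j(v_j\,\partial_jg)=rQ^*/\alpha_0 .
\end{equation}

\emph{An information inequality.}
For the moment, let the $v_j$ be any bounded centered functions.
Give $t$ the density $\varpi(t)\propto(1-nt^2/K_0^2)_+^2$, whose Fisher information is $10n/K_0^2$.
Let $\Psi_0$ be the score for $t$ of the source sample, and let $\Psi_b$ be the score of $(Y^b,X^b)$ given $U_b$.
Put
\[
D_b=\Psi_b+s_a(Y^b)-E_t\{\Psi_b+s_a(Y^b)\mid U_b,X^b\},\qquad b=1,\dots,B.
\]
We may take $\widetilde T$ bounded.
The derivative of $\varpi(t)E_t(\widetilde T-T)$ integrates to zero, so
\[
E\Bigl\{(\widetilde T-T)\Bigl(\frac{\varpi'}{\varpi}+\Psi_0+\sum_{b=1}^B\Psi_b\Bigr)\Bigr\}=0 .
\]
Given $t$ and the observed data, the label blocks are independent and each $D_b$ is centered.
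Thus $E(\widetilde TD_b)=0$ and $E(TD_b)=E\{s_a(Y^b)D_b\}$.
It follows that
\[
E\Bigl\{(\widetilde T-T)\Bigl(\frac{\varpi'}{\varpi}+\Psi_0+\sum_{b=1}^B(\Psi_b-D_b)\Bigr)\Bigr\}=B\,E\{s_a(Y^1)D_1\}.
\]
Given $t$ and the marks, the variables $\Psi_0$ and $\Psi_b-D_b$ are independent and centered.
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:vt}
\frac1BE(\widetilde T-T)^2\ \ge\
\frac{[E\{s_a(Y^1)D_1\}]^2}{E(\Psi_1-D_1)^2+E\Psi_0^2/B+10n/(BK_0^2)} .
\end{equation}

\emph{Evaluation.}
As $n\to\infty$, the single-block moments in \eqref{eq:vt} converge to their values at $t=0$, and
$E\Psi_0^2/B\to\sum_j(\alpha_0r/\alpha_j)F_j(v_j^2)$.
These limits are continuous in $v_j\in L^2(F_j)$.
At an arbitrarily small loss, we may therefore evaluate them at the $v_j$ of the first step, even if those are unbounded.

There $\Psi_1=\psi-\xi$, and \eqref{eq:EL} gives $\Psi_1-D_1=g-s_a$.
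By \eqref{eq:val}, the denominator tends to $rQ^*/\alpha_0+10\alpha_0r/K_0^2$.
For the numerator, use $E(gD_1)=0$ and $E\{(g-s_a)\psi\}=0$.
Together with \eqref{eq:adj} and \eqref{eq:val}, these give
\[
E(s_aD_1)=E\{(g-s_a)(g-s_a-\psi+\xi)\}=rQ^*/\alpha_0 .
\]
Multiply \eqref{eq:vt} by $n/(Br^2)\to\alpha_0/r$ and take $K_0$ large.
\end{proof}

In both parts below we may assume that $a^\top\widetilde q$ lies between $\min_ja_j$ and $\max_ja_j$.
The perturbed class laws of Lemma~\ref{lem:vt} belong to $\mathcal F_n(K)$ for some finite $K$.

\medskip
\emph{Proof of part 1.}
Use constant marks and $B=\lfloor m/r\rfloor$ independent blocks with law $\lambda=(1-\epsilon)\nu_r+\epsilon\upsilon$, where $\upsilon$ is uniform on $[k]^r$.
Fix the remaining labels arbitrarily.

The sensitivity $\partial_jg$ is linear in the label law.
By \eqref{eq:dbound}, the part contributed by $\epsilon\upsilon$ has squared norm at most
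\[
\epsilon^2rE_\upsilon\Var(g\mid Y)\le\epsilon r^2Q_r(g;\lambda)/\alpha_0.
\]
The triangle inequality then gives
\[
(1-\epsilon)\,Q_r(g;\nu_r)^{1/2}\le(1+C\sqrt\epsilon)\,Q_r(g;\lambda)^{1/2},
\]
with $C$ depending only on $\alpha$.
So $Q^*\ge(1-\epsilon)^2(1+C\sqrt\epsilon)^{-2}a^\top\Sigma(\nu)a$.

Under the laws of Lemma~\ref{lem:vt}, for each fixed $\ell$ we have $\|E\nu_\ell^y-\nu_\ell\|_1\le2\epsilon+2\ell/r+o(1)$.
Changing one block changes $\nu_\ell^y$ by $O(1/m)$.
Take $\epsilon$ small and $r$ large in terms of $\delta$.
The bounded differences inequality shows that $\dist(y,\nu)\le\delta$ outside an event of exponentially small probability.
That event contributes $o(1)$ to the normalized risk.
The supremum in part~1 is thus at least $Q^*-\epsilon-o(1)$ for large $K$.
Let $\epsilon\to0$.

\medskip
\emph{Proof of part 2.}
Reveal the labels at the multiples of $r+1$.
The blocks are the stretches of $r$ positions between consecutive revealed labels, and $U_b$ is the pair of labels enclosing block $b$.
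The Markov property and positivity give the setting of Lemma~\ref{lem:vt}.
Reveal also the fewer than $2r+2$ labels left over at the two ends.

The features at revealed positions must be counted, because they act as extra labeled data.
We include their scores in $\Psi_0$ and condition on all revealed labels.
The proof of \eqref{eq:vt} is unchanged, and the limit of $E\Psi_0^2/B$ increases by at most $\sum_jF_j(v_j^2)$.
This multiplies the denominator by at most $1+C/r$.
Also $Br/m\to r/(r+1)$, so the lemma applies with $\alpha_0(1+1/r)$ in place of $\alpha_0$, which can only increase $Q^*$.
The perturbed label law $\Lambda$ has density $\prod_b\{1+t\psi(U_b,Y^b)\}$ with respect to $\nu_m$.
Hence $1+\chi^2(\Lambda\|\nu_m)\le(1+t^2\|\psi\|_\infty^2)^B$, which is bounded in $n$.
So the left side of part~2 is at least $(1-C/r)Q^*$, and it remains to prove
\begin{equation}\label{eq:pin}
Q^*\ge a^\top\Sigma(\nu)a-Cr^{-1/4}.
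\end{equation}
Here and below, $C$ does not depend on $r$.
The idea is to shorten the block until the optimal map hardly uses the enclosing labels.

Consider one block, with mark $U=(Y_0,Y_{r+1})$.
Let $g$ be the minimizer, put $R=g(U,X)-s_a(Y)$, and write $\|\cdot\|$ for the $L^2$ norm.
Comparison with $\sum_ia^\top d(x_i)$ gives $Q^*\le C$.
Thus $\|R\|\le C\sqrt r$ and $\|\partial_jg\|_{L^2(F_j)}\le Cr$.
For $1\le i\le\sqrt r$, define
\[
\cG_i=\sigma\{(X_l,Y_l):i<l\le r-i\},\qquad \cG_i^+=\cG_i\vee\sigma(Y_i,Y_{r+1-i}).
\]
These fields are nested: $\cG_1^+\supset\cG_1\supset\cG_2^+\supset\cdots$.
The differences $E(R\mid\cG_i^+)-E(R\mid\cG_i)$ are therefore orthogonal, and for some $i$
\begin{equation}\label{eq:pig}
\|E(R\mid\cG_i^+)-E(R\mid\cG_i)\|^2\le\|R\|^2/\lfloor\sqrt r\rfloor\le C\sqrt r .
\end{equation}

Call the positions $i<l\le r-i$ inner and the other positions of the block outer.
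Put $U'=(Y_i,Y_{r+1-i})$.
Given $U'$, the inner variables are independent of $U$ and the outer variables.
Hence $E(R\mid\cG_i^+)=g_{U'}(X_{\rm in})-s_a(Y_{\rm in})$, where
\[
g_u(x_{\rm in})=E\{g(U,X_{\rm out},x_{\rm in})-s_a(Y_{\rm out})\mid U'=u\}.
\]
Since $g$ is unbiased for every mark and every word, each $g_u$ belongs to $\cU_{r'}(a)$, with $r'=r-2i$.

Fix one value $u$.
The forward and backward transition probabilities are positive, so $\Pr(U'=u\mid\cG_i)\ge1/C$.
Consequently $\{g_u-E(g_{U'}\mid\cG_i)\}^2\le C\Var(g_{U'}\mid\cG_i)$, and \eqref{eq:pig} gives
\begin{equation}\label{eq:close}
\|g_u-g_{U'}\|\le Cr^{1/4},\qquad \|g_u-s_a(Y_{\rm in})\|\le\|R\|+Cr^{1/4}.
\end{equation}

To compare sensitivities, let $F_jv=0$ and $F_j(v^2)=1$.
Split $\sum_l\I(Y_l=j)v(X_l)$ into its inner and outer parts $\zeta_{\rm in}$ and $\zeta_{\rm out}$.
Their norms are at most $\sqrt r$ and $\sqrt{2i}$, and $\zeta_{\rm in}$ is $\cG_i^+$-measurable.
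By \eqref{eq:adj},
\[
|F_j\{v(\partial_jg-\partial_jg_u)\}|
=|E(R\,\zeta_{\rm out})+E\{(g_{U'}-g_u)\zeta_{\rm in}\}|\le Cr^{3/4}.
\]
So $\|\partial_jg-\partial_jg_u\|_{L^2(F_j)}\le Cr^{3/4}$.
Together with \eqref{eq:close} and $r'\ge r-2\sqrt r$, this yields $Q_{r'}(g_u;\nu_{r'})\le Q^*+Cr^{-1/4}$.
The left side is at least $a^\top\Sigma(\nu)a$, which proves \eqref{eq:pin}.
Let $r\to\infty$.

\medskip
\emph{Attainment.}
Apply parts~1 and~3 of Theorem~\ref{th:main} to nearly worst sequences $(y,F')$ with $\delta\to0$.
This gives, for each $K$,
\[
\lim_{\delta\to0}\limsup_n\sup_{\dist(y,\nu)\le\delta}\ \sup_{F'\in\mathcal F_n(K)}\mathcal R(\widehat q;y,F')\le a^\top\Sigma(\nu)a .
\]
In the Markov case, the Cauchy--Schwarz inequality and the ergodic theorem give
\[
\Lambda\{\dist(y,\nu)>\delta\}\le[(1+K)\,\nu_m\{\dist(y,\nu)>\delta\}]^{1/2}\to0.
\]
The risk of $\widehat q$ is bounded uniformly in $y$ and $F'\in\mathcal F_n(K)$, so the same upper bound holds in part~2.
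\qed

\subsection{Proof of Corollary~\ref{cor}}

Almost surely, (A3) holds and the labels have type $\nu$.
Hence $\limsup_na^\top V_na\le a^\top\Sigma(\nu)a$.

For the reverse inequality, use the notation of the proof of Theorem~\ref{th:main}.
The labels mix geometrically, so each coordinate of the empirical block law $\lambda$ has variance $O(1/B)$.
Thus $E\|\lambda-\nu_r\|_1=O^*(n^{-1/2})$.
Condition on the source labels.
Since $G=O^*(1)$ and $Ga\in\cU_r(a)$,
\[
a^\top V_na=\{1+o(1)\}Q_r(Ga;\nu_r)+o_p(1)\ge a^\top\Sigma(\nu)a-o_p(1).
\]
So $V_n\to\Sigma(\nu)$ in probability.
By Theorem~\ref{th:main}, the conditional law of $\sqrt n(\widehat q-\bar q)$ given all labels converges in probability to $\mathcal N\{0,\Sigma(\nu)\}$.
This term is therefore asymptotically independent of the labels.

With $\widehat p_j=n_j/n$, we have
\[
\widehat\omega-\omega=D^{-1}\{(\widehat q-\bar q)+(\bar q-q)-\diag(\omega)(\widehat p-p)\}+o_p(n^{-1/2}).
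\]
The central limit theorems for the independent vectors $\bar q$ and $\widehat p$ complete the proof.
\qed

\subsection{Proof of Theorem~\ref{th:gain}}

\emph{Maps chosen from the past.}
Fix $\ell$.
Let $Z=(X_{-\ell},\dots,X_{-1})$ and $\eta_j=\Pr(Y_0=j\mid Z)$.
Let $h(x;z)\in\R^k$ be bounded and measurable, with $F_jh(\cdot\,;z)=e_j$ for all $j$ and $z$.
We claim that, for every stationary $\nu$,
\begin{equation}\label{eq:past}
\tr\Sigma(\nu)\le E\sum_j(\alpha_0+\alpha_jq_j)\,\eta_j\,F_j\{|h(\cdot\,;Z)-e_j|^2\}.
\end{equation}
Consider the block map
\[
G(x)=\sum_{i\le\ell}d(x_i)+\sum_{\ell<i\le r}h(x_i;x_{i-\ell},\dots,x_{i-1}).
\]
Under each $F_w$, the $i$th term minus $e_{w_i}$ is a martingale difference.
So $a^\top G\in\cU_r(a)$, and the conditional variances of the terms add.
For the same reason, fixing $X_i=x$ changes the expectation of the $i$th term only.
Hence
\[
\partial_jG(x)=(r-\ell)E[\eta_j\{h(x;Z)-e_j\}]+O(1).
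\]
By the Cauchy--Schwarz inequality, the squared norm of this expectation is at most $q_jE\{\eta_j|h(x;Z)-e_j|^2\}$.
Substitute in \eqref{eq:Q}, sum over coordinates, and let $r\to\infty$ to obtain \eqref{eq:past}.

\emph{Directions of improvement.}
Let $\mathcal T\subset L^2(\mu)$ be the span of $f_1,\dots,f_k$.
It consists of bounded functions and contains $1=c^\top f$.
For bounded $u:\cX\to\R^k$ whose coordinates are orthogonal to $\mathcal T$, that is, with $F_ju=0$ for all $j$, define
\[
\mathcal D(u)=\bigl(c_jF_j(u^\top h^*)\bigr)_{j\le k}.
\]
Its coordinates sum to $\mu(u^\top h^*)=0$.
We show that the range of $\mathcal D$ is all of $\mathbf 1^\perp$.

Suppose $b$ is orthogonal to the range, and put $\phi=\sum_jb_jc_jf_j$.
Then $\mu(\phi\,u^\top h^*)=0$ for all such $u$.
Take for $u$ the residual of $\phi h^*$ after projection onto $\mathcal T$.
This residual must vanish, so $\phi\mathcal T\subset\mathcal T$.
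All powers of $\phi$ then lie in the finite-dimensional space $\mathcal T$, so $\phi$ takes finitely many values almost everywhere.
The indicator of each level set is a polynomial in $\phi$, and hence also multiplies $\mathcal T$ into itself.
As the class laws are not decomposable, $\phi$ is constant.
By (A2), $b$ is a multiple of $\mathbf 1$.

There is thus a linear map $z\mapsto u_z$ on $\mathbf 1^\perp$ with $\mathcal D(u_z)=z$ and $\sup_x|u_z(x)|\le C|z|$.

\emph{The gain.}
Let $b_j=\eta_j/q_j$, and let $z$ be the projection of $b$ onto $\mathbf 1^\perp$.
Apply \eqref{eq:past} with $h=h^*-tu_z$.
Since $Eb_j=1$, $b_j\le1/q_j$ and $b^\top z=|z|^2$,
\[
\tr\Sigma(\nu)\le\tr\Sigma_1-2tE|z|^2+Ct^2E|z|^2 .
\]
Choose $t=1/C$, and note that
\[
|z|^2=\min_{\beta\in\R}\sum_j(b_j-\beta)^2\ge\min_{\beta\in\R}\sum_jq_j(b_j-\beta)^2=\chi^2(\eta\|q)\ge\KL(\eta\|q).
\]
So $\tr\{\Sigma_1-\Sigma(\nu)\}\ge I(Y_0;Z)/C$, where $C$ depends neither on $\ell$ nor on $\nu$ beyond $q$.
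Letting $\ell\to\infty$ proves the inequality.

If $\Sigma(\nu)=\Sigma_1$, then $Y_0$ is independent of $Z$ for every $\ell$.
For every word $w\in[k]^\ell$ it follows that
\[
\nu_{\ell+1}(w,j)=E\{d_w(Z)\I(Y_0=j)\}=\nu_\ell(w)q_j,
\]
so $\nu$ is i.i.d.
The converse is in Theorem~\ref{th:bound}.
\qed

\subsection{Proof of Theorem~\ref{th:floor}}

The bound $\Sigma(\nu)\preceq\Sigma_1$ is in Theorem~\ref{th:bound}.
For the lower bound, let $g\in\cU_r(a)$ and put $\sigma_j^2=\inf_{h\in\cU_1(a)}\Var_{F_j}(h)$.
By \eqref{eq:unb}, for each word $w$ and position $i$ the function
\[
h_{i,w}(x)=F_w(g\mid X_i=x)-s_a(w)+a_{w_i}
\]
belongs to $\cU_1(a)$.
The coordinates are independent under $F_w$, so
\[
\Var_{F_w}(g)\ge\sum_i\Var_{F_{w_i}}(h_{i,w})\ge\sum_i\sigma_{w_i}^2 .
\]
If $q_j>0$, then $a_j+\partial_jg/(rq_j)$ is a convex combination of the $h_{i,w}$ with $w_i=j$.
It therefore belongs to $\cU_1(a)$, and $F_j\{(\partial_jg)^2\}\ge r^2q_j^2\sigma_j^2$.
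Together these give $Q_r(g;\nu_r)\ge\sum_jc_j\sigma_j^2$, and hence $\Sigma(\nu)\succeq\Sigma_0$.

For the entropy bound, use Lemma~\ref{lem:dual} to choose bounded maps $h^{(1)},\dots,h^{(k)}$ with $F_lh^{(j)}=e_l$ for all $l,j$ and
\[
\sum_jc_jF_j(|h^{(j)}-e_j|^2)\le\tr\Sigma_0+\epsilon .
\]
Let $\widehat y(Z)$ maximize $\eta_j$ over $j$.
Applying \eqref{eq:past} with $h(\cdot\,;Z)=h^{(\widehat y(Z))}$ gives
\[
\tr\Sigma(\nu)\le\tr\Sigma_0+\epsilon+C_\epsilon\Pr\{\widehat y(Z)\ne Y_0\}.
\]

It remains to bound the prediction error, which we do in the spirit of the filtering of zero-entropy signals by \citet{furstenberg}.
An error forces $\eta_{Y_0}\le1/2$.
Also $e_{Y_0}-\eta=(F_{Y_0}-\sum_j\eta_jF_j)d$, and $d$ is bounded.
By Pinsker's inequality,
\[
\Pr\{\widehat y(Z)\ne Y_0\}\le4E|e_{Y_0}-\eta|^2\le C\,E\KL\Bigl(F_{Y_0}\Bigm\|\sum_j\eta_jF_j\Bigr)=C\,I(X_0;Y_0\mid Z).
\]
By the chain rule,
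\[
\sum_{i=1}^rI(X_i;Y_i\mid X_1,\dots,X_{i-1})\le I(X_1,\dots,X_r;Y_1,\dots,Y_r),
\]
and the right side is at most the entropy of $\nu_r$.
Dividing by $r$ and using stationarity gives $\inf_\ell I(X_0;Y_0\mid Z)\le\Ent(\nu)$.
Taking the infimum over $\ell$ in the bound on $\tr\Sigma(\nu)$ completes the proof.
\qed

\end{document}
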